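\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\lwce}{\operatorname{lwce}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Representer Theorems for Chebyshev Centers:\\ a Squared-Logarithmic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
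In optimal recovery, the best estimate of an unknown object is the Chebyshev center of the set of objects that fit the model and the data. We work in real Hilbert spaces, with a hyperellipsoidal model and $m$ observations carrying bounded errors. Under orthogonality assumptions, Foucart and Liao showed that the center is a regularizer, so that it stays in one $m$-dimensional space as the data vary. They asked whether a finite-dimensional reduction survives without these assumptions. We show that it does not, even for one observation and an arbitrarily small perturbation of their setting, and we determine what replaces it. In the worst case over all such problems, the smallest data-independent subspace containing $(1+\delta)$-optimal estimates has dimension $(1+o(1))\,m\ln^2(1/\delta)/(4\pi^2)$ as $\delta\to0$. Errors bounded in $\ell_\infty$ attain this value. For errors bounded in $\ell_2$, our lower bound has $(m+1)/2$ in place of $m$, which gives the exact order for every $m$ and the exact constant for $m=1$. We end with some open questions.
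\end{abstract}

\section{Background on Local Optimal Recovery}

Optimal recovery judges an estimate by its largest error over all objects that the available information cannot rule out. In this article, the object is an element $f$ of a Hilbert space $H$, and the goal is to estimate $Qf$, where $Q$ maps $H$ into a Hilbert space $Z$. All spaces are real and possibly infinite-dimensional, and all operators are linear and bounded. Two things are known about $f$:
\begin{itemize}
\item it belongs to a model set
$$\cK=\{f\in H:\|Pf\|\le\eps\},$$
where $P$ is a Hilbert-valued operator and $\eps>0$;
\item it has produced the data
$$y=\La f+e,\qquad e\in\cE,$$
where $\La:H\to\bR^m$ is the observation map and $\cE\subseteq\bR^m$ is a bounded uncertainty set.
\end{itemize}
We assume throughout that $P$ is bounded below on $\ker(\La)$. In finite dimensions, this is the usual condition $\ker(P)\cap\ker(\La)=\{0\}$. Whenever $\cK_y=\{f\in\cK:y-\La f\in\cE\}$ is nonempty, the local worst-case error of an estimate $z\in Z$ and the Chebyshev radius are
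$$\lwce_y(z)=\sup_{f\in\cK_y}\|Qf-z\|\qquad\mbox{and}\qquad\rad_y=\inf_{z\in Z}\lwce_y(z).$$
The infimum is attained at a unique point \cite{Gar}, the Chebyshev center of $Q(\cK_y)$.

Much of the theory revolves around splines. For $w\in\ran(\La)$, the spline $s(w)$ minimizes $\|Pf\|$ subject to $\La f=w$. It depends linearly on $w$, so the space
$$\cU=\{Qs(w):w\in\ran(\La)\}$$
has dimension at most $m$. Every regularizer, i.e., every minimizer of $(1-\tau)\|Pf\|^2+\tau\|y-\La f\|^2$ with $\tau\in(0,1)$, is a spline. Hence, a result asserting the optimality of regularization is in particular a representer theorem: it confines optimal estimates to a small space known before the data are collected. The space $\cU$ plays this role for accurate data (see e.g.\ \cite{BCDDPW,FouSha}). For $\ell_2$-bounded errors, it does so when the worst case is also taken over $y$ \cite{MelMic,FLV}, and at each fixed $y$ in the complex version of the problem \cite{BecEld,SProc}.

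\section{Our Contribution: the Dimension Needed for Local Optimality}

The real problem at a fixed $y$ is less understood. Foucart and Liao \cite{FouLia,SProc} solved it in finite dimensions when $\cE$ is a Euclidean ball, $P$ is an orthogonal projector, $\La\La^*=\Id$, and $Q=\Id$. The center is then a regularizer, whose parameter can be read from an S-procedure relaxation. The first open question of \cite{SProc} is whether, without the conditions on $P$ and $\La$, the center still belongs to $\cV+\ran(\La^*)$, where $\cV=\ker(P)$. This would reduce infinite-dimensional problems to finite-dimensional ones.

We put the question in a more permissive form, allowing any subspace and a small loss of optimality. Call a subspace $\cW\subseteq Z$ \emph{$\delta$-sufficient} if, for every $y$ with $\cK_y\ne\emptyset$,
$$\mbox{there exists }z\in\cW\mbox{ such that }\lwce_y(z)\le(1+\delta)\rad_y.$$
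Let $N(\delta)$ be the smallest dimension of a $\delta$-sufficient subspace. The dependence of $z$ on $y$ is unrestricted, so a lower bound on $N(\delta)$ applies to all recovery maps, linear or not. Here and below, we write
$$L=\ln(1/\delta).$$

\begin{theorem}\label{ThmLower}
For every $\gamma\in(0,1)$, there is $\delta_0>0$ with the following property. Let $m\ge1$ and let $\cE$ be the unit ball of $\ell_2^m$ or of $\ell_\infty^m$. Then there is a problem on $H=Z=\ell_2$ with uncertainty set $\cE$ and with
$$P=\Id,\qquad\La\La^*=\Id,\qquad\|Q-\Id\|\le\gamma,$$
such that, for all $\delta\in(0,\delta_0]$,
\begin{equation}\label{Lower}
N(\delta)\ge m'\Big(\frac{L^2}{4\pi^2}-2L\ln L\Big),
\qquad
m'=\begin{cases}(m+1)/2&\mbox{for }\ell_2^m,\\ m&\mbox{for }\ell_\infty^m.\end{cases}
\end{equation}
The same holds for a problem with $Q=\Id$, $\La\La^*=\Id$, and $\|P-\Id\|\le\gamma$. In all these problems, the Chebyshev centers span an infinite-dimensional space.
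\end{theorem}

The second theorem shows that no problem is substantially worse.

\begin{theorem}\label{ThmUpper}
There is an absolute constant $C$ with the following property. For all $P,\La,Q$ with $P$ bounded below on $\ker(\La)$ and for all $\delta\in(0,1/2]$, there is a subspace $\cW\subseteq Z$ with
\begin{equation}\label{Upper}
\dim(\cW)\le m\Big(\frac{L^2}{4\pi^2}+CL\Big)
\end{equation}
which is $\delta$-sufficient simultaneously for all $\eps>0$ and all bounded sets $\cE\subseteq\bR^m$.
\end{theorem}

Thus, the worst-case order of $N(\delta)$ is $mL^2$ for both kinds of errors, uniformly in $m$. The leading terms of \eqref{Lower} and \eqref{Upper} agree for $\ell_\infty$-bounded errors, and for $\ell_2$-bounded errors when $m=1$. For $\ell_2$-bounded errors and $m\ge2$, they differ by the factor $2m/(m+1)<2$, a gap that we have not closed.

Since $\cV=\{0\}$ in Theorem~\ref{ThmLower}, the first question of \cite{SProc} has a negative answer, and no other finite-dimensional space can take the place of $\cV+\ran(\La^*)$. It also follows that the center need not be a regularizer (the second question there) and that the candidate proposed for $Q\ne\Id$ (in the third question) can fail. These conclusions already hold in finite dimensions, see Remark~\ref{RkFinite}. Perturbing $P$ or $Q$ is necessary. Indeed, if $P$ is an orthogonal projector and $Q=\Id$, then the reflection across $\cV+\ran(\La^*)$ preserves $\cK_y$, so it fixes the center, whatever $\La$ may be.

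Let us compare with related work. Foucart and Hengartner \cite{FouHen} characterized the exactness of the relaxation through an orthogonality condition and found further exact cases; a recent survey is included in \cite{FouSha}. The direct computation of the center of two intersected ellipsoids in finite dimensions was studied in \cite{CXGY}. Numerical schemes such as \cite{ParCha} start by restricting the estimate to a finite-dimensional search space, and our theorems quantify how large such a space must be for the present model. The closest general bound on $N(\delta)$ that we know of comes from \cite{FLV}: for Euclidean balls, some regularizer is optimal within a factor two, which reads $N(1)\le m$.

The constant $4\pi^2$ originates in rational approximation. The upper bound uses a lemma of Ganelius \cite{Gan}, and the lower bound uses an averaging argument of Newman \cite{New}. Our task is to connect these classical tools to Chebyshev centers.

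\section{Overestimate of the Dimension via Rational Functions}

This section establishes Theorem~\ref{ThmUpper}. The idea is to enlarge $Q(\cK_y)$ into a set that is symmetric across $\cW$, hence centered in $\cW$, while barely increasing its radius. The space $\cW$ is a rational Krylov space (see \cite{Gut}), and the enlargement is a shorted operator in the sense of \cite{AndTra}.

We need the following form of Ganelius' lemma, see \cite[Lemma~1]{JanHab} or \cite[Theorem~2.6]{TOS}. For $\alpha\in(0,1)$ and $n\ge1$, there exist $a_1,\ldots,a_n>0$ such that
$$B(x)=\prod_{j=1}^n\frac{x-a_j}{x+a_j}\qquad\mbox{satisfies}\qquad\max_{x\in[0,1]}x^\alpha|B(x)|\le C_\alpha e^{-\pi\sqrt{\alpha n}}.$$
Taking $\alpha=1/4$ and rescaling the variable, we can arrange that
\begin{equation}\label{Gan}
xB(x)^4\le\delta\quad\mbox{on }[0,2],\qquad\mbox{with}\quad n\le\frac{L^2}{4\pi^2}+O(L).
\end{equation}

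\begin{proof}[Proof of Theorem~\ref{ThmUpper}]
Every $f\in H$ splits as $s(w)+g$ with $w=\La f$ and $g\in\ker(\La)$, and then $\|Pf\|^2=\|Ps(w)\|^2+\|Pg\|^2$. Let $A$ be the restriction of $Q$ to $\ker(\La)$, regarded as a Hilbert space with norm $\|P\cdot\|$. If $A=0$, then $Q(\cK_y)\subseteq\cU$ and we take $\cW=\cU$. Otherwise, we rescale $Q$ so that $\|A\|=1$ and set $X=\Id-AA^*$. Thus $0\preceq X\preceq\Id$, and $0$ belongs to the spectrum of $X$.

The operators $A$ and $(\Id-X)^{1/2}$ send closed unit balls onto the same set, since the two images are closed, convex, and have the same support function. Therefore $Q(\cK_y)=\cC(X)$, where
$$\cC(Y):=\big\{u+(\Id-Y)^{1/2}g:\ (u,\rho)\in\Omega,\ g\in Z,\ \|g\|\le\rho\big\}$$
and $\Omega$ is the bounded set of pairs $\big(Qs(w),(\eps^2-\|Ps(w)\|^2)^{1/2}\big)$ with $s(w)\in\cK_y$. Note that $\cU$ and $X$ do not depend on $\eps$, $\cE$, or $y$. We rely on three facts, justified further below.
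\begin{enumerate}
\item[(i)] There are a space $\cW\supseteq\cU$ obeying \eqref{Upper} and an operator $X'$, both depending only on $\cU$, $X$, and $\delta$, such that $0\preceq X'\preceq X$, $\ran(X')\subseteq\cW$, and
$$\ip{(\zeta+\delta+X')^{-1}u}{u}\le(1+\delta)\ip{(\zeta+X)^{-1}u}{u}\qquad\mbox{for all }\zeta>0,\ u\in\cU.$$
\item[(ii)] If $0\preceq Y\preceq\Id$, $v\in Z$, and $\rho\ge0$, then
$$\sup_{\|g\|\le\rho}\|v+(\Id-Y)^{1/2}g\|^2\le\inf_{\xi>0}\,(1+\xi)\big[\rho^2+\ip{(\xi+Y)^{-1}v}{v}\big],$$
with equality when $0$ belongs to the spectrum of $Y$.
\item[(iii)] Given finitely many $\omega_i,\xi_i>0$ and $u_i\in\cU$, there are finitely many $\zeta_j>0$ and $v_j\in\cU$ such that, for every $Y\succeq0$,
$$E(Y):=\min_{z\in Z}\sum_i\omega_i\ip{(\xi_i+Y)^{-1}(u_i-z)}{u_i-z}=\sum_j\ip{(\zeta_j+Y)^{-1}v_j}{v_j}.$$
\end{enumerate}

Let us see how the theorem follows. Comparing support functions, $X'\preceq X$ gives $\cC(X)\subseteq\cC(X')$. The reflection across $\cW$ fixes $\cU$ and commutes with $X'$, so it preserves $\cC(X')$, whose Chebyshev center must then lie in $\cW$. It remains to show that $\cC(X')$ has radius at most $(1+\delta)\rad_y$. By weak compactness of closed balls, it is enough to bound the radius of each finite subset. By the minimax theorem, it is then enough to prove that
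\begin{equation}\label{Variance}
\min_{z\in Z}\sum_i\tau_i\|z_i-z\|^2\le(1+\delta)^2\rad_y^2
\end{equation}
for finitely many points $z_i\in\cC(X')$ and weights $\tau_i>0$ summing to one.

Let $(u_i,\rho_i)\in\Omega$ be associated with $z_i$, let $z_0$ be the center of $\cC(X)$, and let $\eta>0$. The equality case of (ii) provides $\xi_i>0$ with
$$(1+\xi_i)\big[\rho_i^2+\ip{(\xi_i+X)^{-1}(u_i-z_0)}{u_i-z_0}\big]\le\rad_y^2+\eta.$$
Set $\omega_i=\tau_i(1+\xi_i)$. Facts (i) and (iii) give $E(\delta+X')\le(1+\delta)E(X)$. Applying (ii) to $X'$ with $\xi=\xi_i+\delta$, and using $1+\xi_i+\delta\le(1+\delta)(1+\xi_i)$, we obtain
\begin{align*}
\min_{z\in Z}\sum_i\tau_i\|z_i-z\|^2
&\le(1+\delta)\Big[\sum_i\omega_i\rho_i^2+E(\delta+X')\Big]\\
&\le(1+\delta)^2\Big[\sum_i\omega_i\rho_i^2+E(X)\Big]\le(1+\delta)^2(\rad_y^2+\eta).
\end{align*}
Letting $\eta\to0$ yields \eqref{Variance}.

\medskip\noindent\underline{Justification of (i).}
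With $B$ as in \eqref{Gan} and $k=\lceil\log_2(1/\delta)\rceil$, define
$$q(x)=\prod_{j=1}^n(x+a_j)\prod_{i=0}^k(x+2^{1-i}),\qquad
\cR=\{p/q:\ p\mbox{ polynomial},\ \deg(p)\le n+2k+1\}.$$
The space $\cR$ contains all polynomials of degree at most $k$. Hence
$$\cW=\operatorname{span}\{\varphi(X)u:\varphi\in\cR,\ u\in\cU\}$$
contains $\cU$. Its dimension is at most $m(n+2k+2)$, as required by \eqref{Upper}. Let $\Pi$ be the orthogonal projector onto $\{g\in Z:X^{1/2}g\in\cW\}$ and put $X'=X^{1/2}\Pi X^{1/2}$. Then $0\preceq X'\preceq X$ and $\ran(X')\subseteq\cW$.

Fix $u\in\cU$ and $\xi=\zeta+\delta$. If $\psi$ is continuous on $[0,1]$ and $x\psi(x)\in\cR$, then $g=X^{1/2}\psi(X)u$ satisfies $\Pi g=g$. For every $v\in Z$, it follows that
$$2\ip uv=2\ip{u-X^{1/2}g}{v}+2\ip{g}{\Pi X^{1/2}v}\le\frac{\|u-X^{1/2}g\|^2}{\xi}+\|g\|^2+\ip{(\xi+X')v}{v}.$$
The choice $v=(\xi+X')^{-1}u$ gives $\ip{(\xi+X')^{-1}u}{u}\le\ip{\Phi(X)u}{u}$, where
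$$\Phi(x)=\frac{(1-x\psi(x))^2}{\xi}+x\psi(x)^2=\frac1{\xi+x}+\frac{xR(x)^2}{\xi(\xi+x)},\qquad R(x):=1-(\xi+x)\psi(x).$$
We now select $R$, and thereby $\psi$, so that $\Phi(x)\le(1+\delta)/(\zeta+x)$ on $[0,1]$.

If $q(-\xi)=0$, we can take $R=0$. If $\xi>2$, we take $R(x)=(-x/\xi)^k$. Then $x\psi(x)$ is a polynomial of degree $k$ and $xR(x)^2/\xi\le2^{-k}\le\delta$, which suffices. In the remaining case, we have $\delta<\xi\le2$, so one of the numbers $b=2^{1-i}$, $0\le i\le k$, satisfies $\xi<b<2\xi$. We take
$$R(x)=B(x)B(\xi)\,\frac{b-\xi}{b+x}.$$
Since $B(-\xi)B(\xi)=1$, we have $R(-\xi)=1$. Thus $x\psi(x)$ is bounded at infinity and has a denominator dividing $q$, so it belongs to $\cR$. By \eqref{Gan},
$$\Phi(x)\le\frac1{\xi+x}+\frac{x\xi B(x)^2B(\xi)^2}{(\xi+x)^3}\le\frac1{\xi+x}+\frac{\delta\sqrt{x\xi}}{(\xi+x)^3}\le\frac1{\xi+x}+\frac{\delta}{(\xi+x)^2}\le\frac1{\zeta+x}.$$

\medskip\noindent\underline{Justification of (ii).}
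This is a form of the S-lemma \cite{PolTer}, which we verify directly. With $D=(\Id-Y)^{1/2}$ and $g_\xi=D(\xi+Y)^{-1}v$, completing the square gives
\begin{equation}\label{Square}
\|v+Dg\|^2=(1+\xi)\big[\|g\|^2+\ip{(\xi+Y)^{-1}v}{v}\big]-\ip{(\xi+Y)(g-g_\xi)}{g-g_\xi}.
\end{equation}
The inequality follows. Equality holds if $\rho=0$, by letting $\xi\to\infty$. It also holds if $\|g_\xi\|=\rho$ for some $\xi$. Otherwise, $\|g_\xi\|<\rho$ for all $\xi>0$, because $g_\xi$ is continuous in $\xi$ and vanishes at infinity. As $0$ is in the spectrum of $Y$, there is a unit vector $h$ with $\ip{Yh}{h}\le\xi$. Choose $g=g_\xi+th$ of norm $\rho$, so that $|t|\le2\rho$. The last inner product in \eqref{Square} is then at most $8\rho^2\xi$, and we let $\xi\to0$.

\medskip\noindent\underline{Justification of (iii).}
Let $l$ be the number of indices $i$. In $Z^l$, consider the vector $\mathbf u=(\sqrt{\omega_i}\,u_i)_i$, the operator $T=\operatorname{diag}(\xi_i+Y)$, and the subspace $\mathcal D=\{(\sqrt{\omega_i}\,z)_i:z\in Z\}$. Then $E(Y)$ is the squared distance from $T^{-1/2}\mathbf u$ to $T^{-1/2}\mathcal D$, whose orthogonal complement is $T^{1/2}\mathcal D^\perp$. Consequently,
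$$E(Y)=\max_{\mathbf p\in\mathcal D^\perp}\ 2\ip{\mathbf u}{\mathbf p}-\ip{T\mathbf p}{\mathbf p}.$$
Choose an orthonormal basis $(\theta^{(j)})_j$ of $\{\theta\in\bR^l:\sum_i\sqrt{\omega_i}\,\theta_i=0\}$ that diagonalizes the form $\sum_i\xi_i\theta_i^2$, with eigenvalues $\zeta_j>0$. The elements of $\mathcal D^\perp$ are the vectors $(\sum_j\theta^{(j)}_ip_j)_i$ with arbitrary $p_j\in Z$. In these coordinates, the objective equals
$$\sum_j\big[2\ip{v_j}{p_j}-\ip{(\zeta_j+Y)p_j}{p_j}\big],\qquad v_j:=\sum_i\theta_i^{(j)}\sqrt{\omega_i}\,u_i\in\cU.$$
Maximizing over each $p_j$ gives the formula, and neither $\zeta_j$ nor $v_j$ depends on $Y$.
\end{proof}

\section{Sharpness of the Overestimate: Proof of Theorem~\ref{ThmLower}}

We construct a problem for which many Chebyshev centers can be written down exactly. Each of them involves a resolvent $(\xi+X)^{-1}u$ whose pole moves with the data. We then show that near-optimal estimates must reproduce these resolvents accurately, and that a small subspace cannot do so. The last step uses nodes for which a Cauchy-type matrix is far enough from being singular. From now on,
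$$\omega_n=e^{-\pi\sqrt{2n}}.$$

\begin{lemma}\label{LemNodes}
Let $\alpha\in\{1/4,1/2\}$, $n\ge1$, $k=n/(2\alpha)$, and $\kappa\in(0,1]$. There exist $x_1,\ldots,x_k\in[\kappa\omega_n^2,\kappa]$ such that the smallest singular value of
$$A=\Big[\frac{x_i^{2\alpha}x_j}{x_i+x_j}\Big]_{i,j=1}^k$$
is at least $\kappa\omega_n/(8n)$.
\end{lemma}

\begin{proof}
Put $T=\pi\sqrt{k/\alpha}\le2\pi\sqrt{2n}$. Let $t_1,\ldots,t_k$ be weighted Fekete points, i.e., maximizers over $[e^{-T},1]^k$ of
$$\prod_it_i^\alpha\prod_{i<j}\frac{|t_i-t_j|}{t_i+t_j}.$$
They are distinct, and $t_i$ maximizes $t^\alpha\prod_{j\ne i}|t-t_j|/(t+t_j)$ on $[e^{-T},1]$. As in \cite{New}, we average the logarithm of this function against $dt/(Tt)$. Since
$$\int_0^\infty\ln\frac{|t-t_j|}{t+t_j}\,\frac{dt}t=-\frac{\pi^2}2$$
and the integrand is negative, the average is at least $-\alpha T/2-k\pi^2/(2T)=-\pi\sqrt{n/2}$. With $x_i=\kappa t_i$ and $B_i=\prod_{j\ne i}|x_i-x_j|/(x_i+x_j)$, we deduce that $x_i^\alpha B_i\ge(\kappa\omega_n)^{1/2}$.

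The $(j,i)$ entry of the inverse of the Cauchy matrix $[1/(x_i+x_j)]$ has modulus $4x_ix_j/((x_i+x_j)B_iB_j)$, see \cite{Sch}. Hence
$$|(A^{-1})_{j,i}|=\frac{4x_i^{1-2\alpha}}{(x_i+x_j)B_iB_j}\le\frac4{\kappa\omega_n}\,\frac{x_i^{1-\alpha}x_j^\alpha}{x_i+x_j}\le\frac4{\kappa\omega_n}.$$
As $k\le2n$, this gives $\|A^{-1}\|\le8n/(\kappa\omega_n)$.
\end{proof}

\noindent\underline{The problem.}
Set $\theta=\gamma/6$. For $\alpha\in\{1/4,1/2\}$ and each $n\ge1$, Lemma~\ref{LemNodes} with $\kappa=\theta/n$ supplies nodes, said to be of level $n$. A \emph{block} is a copy of $\ell_2$ with one coordinate for each node of each level, and we refer to a coordinate by its node $x$. The block is \emph{long} if $\alpha=1/4$ ($2n$ nodes of level $n$) and \emph{short} if $\alpha=1/2$ ($n$ nodes of level $n$). It carries the diagonal operators $X=\operatorname{diag}(x)$ and $D=(\Id-X)^{1/2}$, as well as a vector $u$ whose entries at level $n$ are
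$$u_x=\beta\,n^{-2}x^{3/2-2\alpha}.$$
For a long block, we take $\beta=1$ and record that
$$d:=\sum_x\frac{u_x^2}x\le2\theta\sum_nn^{-4}\le3\theta,\qquad\sigma:=1+\sum_x\frac{(1-x)u_x^2}{x^2}\le1+2\sum_nn^{-3}<\infty.$$
For a short block, we choose $\beta>0$ so that $\sum_xu_x^2/x=\beta^2\sum_nn^{-3}$ equals $d/2$. In both cases, $\|u\|^2\le\theta d$, so that $\|u\|\le2\theta$.

We first treat the Euclidean ball. Take $m$ blocks, the first one long and the others short. Their data are written $X_i,D_i,u_i,\alpha_i,\beta_i$, and we set $d_1=d$ and $d_i=d/2$ for $i\ge2$. On $H=\bR^m\times(\ell_2)^m\times\bR$, define $P=\Id$,
$$\La(w,g,t)=w,\qquad Q(w,g,t)=\big(w,(w_iu_i+D_ig_i)_{i=1}^m,t\big),$$
and $\eps^2=F(3/2)$, where
$$F(p)=(p-1)^2d^2+2p(p-1)d+p^2\sigma.$$
Then $\La\La^*=\Id$ and $\|Q-\Id\|\le3\theta=\gamma/2$, whence $\|Q^{-1}-\Id\|\le\gamma$. Since $\La Q=\La$, we also have
$$Q(\cK_y)=\{f\in H:\|Q^{-1}f\|\le\eps,\ y-\La f\in\cE\}.$$
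The version of the theorem with a perturbed model operator will therefore follow from the version with a perturbed quantity of interest.

We write $G=Q^*Q$, $e_*=(0,0,1)\in H$, and $e_1,\ldots,e_m$ for the canonical basis of $\bR^m$. We also write $X$ for the direct sum of the $X_i$. Letting $\xi\to0$ in \eqref{Square}, block by block, gives
\begin{equation}\label{GBound}
\|Qf\|^2\le\|f\|^2+\sum_{i=1}^md_i(\La f)_i^2\qquad\mbox{for all }f\in H.
\end{equation}

Given a small $\delta$, let $n$ be the largest integer such that $2\pi\sqrt{2n}\le L-23\ln L$. As $n\le L^2$, we have, for $\delta$ small enough,
\begin{equation}\label{ChoiceN}
\frac{n^{11}\delta}{\omega_n^2}\le\frac1L\qquad\mbox{and}\qquad2(n-2)\ge\frac{L^2}{4\pi^2}-2L\ln L.
\end{equation}
In particular, all nodes of level $n$ are eventually at least $\delta$. Below, the constants $C,c_0$ depend only on $\gamma$. Limits refer to $\delta\to0$ and are uniform in $m$ and in all the choices made.

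\medskip\noindent\underline{Step 1: candidate centers.}
Choose any
$$\xi\in(0,\theta/n]\qquad\mbox{and}\qquad\hat a\in\{e_1\}\cup\{e_1+(\xi/n)e_j:2\le j\le m\}.$$
With $\mu=1+\xi$, define, for $a\in\bR^m$,
$$h(a)=\big(a,(a_iD_i(\xi+X_i)^{-1}u_i)_{i=1}^m,0\big),\qquad W=\operatorname{diag}\big(\ip{(\xi+X_i)^{-1}u_i}{u_i}-\xi/\mu\big).$$
The $i$th block of $Qh(a)$ is $\mu a_i(\xi+X_i)^{-1}u_i$. Applying $Q^*$, we find
\begin{equation}\label{Gh}
Gh(a)=\mu\big(h(a)+\La^*Wa\big).
\end{equation}
Next, set
$$\nu=\frac{\ip{W\hat a}{\hat a}}{\|\hat a\|^2},\qquad
\zeta=\xi\Big(\nu+\frac{\|h(\hat a)\|^2}{\|\hat a\|^2}\Big),\qquad
\hat b=\frac{\nu\hat a-W\hat a}\zeta,\qquad
(a,b)=\frac{(\hat a,\hat b)}{(\|\hat a\|^2+\|\hat b\|^2)^{1/2}}.$$
By dominated convergence, $W_{i,i}\to d_i$, so $\nu\to d$. Likewise $\|h(\hat a)\|^2\to\sigma$, since a short block contributes at most $\|u_j\|^2/n^2$. Thus $\zeta\to0$, and eventually $\zeta\ge\xi$. Because $\nu\hat a$ is the orthogonal projection of $W\hat a$ onto $\bR\hat a$, we have $\hat b\perp\hat a$ and
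$$\zeta\|\hat b\|\le\|W\hat a-W_{1,1}\hat a\|\le C\xi/n.$$
It follows that $a\to e_1$ and $b\to0$.

Write $h=h(a)$ and $\Gamma=\|h\|^2+\nu\|a\|^2$, so that $\Gamma\to\sigma+d$. By construction and by \eqref{Gh},
\begin{equation}\label{Rel}
Wa=\nu a-\zeta b,\qquad\zeta\|a\|^2=\xi\Gamma,\qquad\|Qh\|^2=\mu\Gamma.
\end{equation}
The vectors $v_\pm=b\pm a$ have norm one, and the numbers $\nu_\pm=\nu\mp\zeta$ satisfy $\nu_+v_+-\nu_-v_-=2Wa$. For $p\in[1,2]$ and $q=2-p$, we may therefore define
$$c=pWa-\nu_+v_+=-qWa-\nu_-v_-,$$
$$f_+=\La^*c+ph,\qquad f_-=\La^*c-qh,\qquad f_\star=\La^*c-\frac{q\xi}\mu h,\qquad y=\La f_+-v_+.$$
As $\La(f_+-f_-)=2a$, we have $\La f_\pm-y=v_\pm$.

The continuous function $p\mapsto\|f_+\|^2=\|c\|^2+2p\ip ca+p^2\|h\|^2$ converges uniformly on $[1,2]$ to the strictly increasing function $F$. We can thus fix $p=3/2+o(1)$ so that $\|f_+\|=\eps$. Define $r,t>0$ by
$$r^2=(p+2\xi)^2\Gamma/\mu,\qquad t^2=2(p-q+2\xi)\Gamma,$$
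and note that both have finite positive limits. Using \eqref{Rel} and $\ip ca=((p-1)\nu+\zeta)\|a\|^2$, we get
$$\|f_+\|^2-\|f_-\|^2=4\ip ca+2(p-q)\|h\|^2=t^2.$$
Moreover,
\begin{equation}\label{Diff}
f_+-f_\star=\frac{p+2\xi}\mu h,\qquad f_--f_\star=-\frac q\mu h,
\end{equation}
and $(p+2\xi)^2-q^2=2\mu(p-q+2\xi)$. Altogether,
\begin{equation}\label{Contact}
\|f_+\|^2=\|f_-\|^2+t^2=\eps^2,\qquad\|Q(f_+-f_\star)\|^2=\|Q(f_--f_\star)\|^2+t^2=r^2.
\end{equation}
So the three points $f_+$ and $f_-\pm te_*$ belong to $\cK_y$, and their images are at distance $r$ from $Qf_\star$. Finally, \eqref{Gh}, \eqref{Diff}, and the two expressions for $c$ give
\begin{equation}\label{KKT}
G(f_+-f_\star)=(1+2\xi/p)(f_++\nu_+\La^*v_+),\qquad G(f_--f_\star)=f_-+\nu_-\La^*v_-.
\end{equation}

\medskip\noindent\underline{Step 2: the inequality $\lwce_y(Qf_\star)\le r$.}
Let $f\in\cK_y$ and $v=\La f-y$, and choose the sign for which $\pm\ip va\ge0$. Set $\tilde f=f_+$ for the plus sign and $\tilde f=f_-+te_*$ for the minus sign. By \eqref{KKT} and $Ge_*=e_*$, in both cases
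$$G(\tilde f-f_\star)=\lambda(\tilde f+\nu_\pm\La^*v_\pm)\qquad\mbox{for some }\lambda\ge1.$$
Put $\Delta=f-\tilde f$ and $s=-\ip{v_\pm}{\La\Delta}=1-\ip{v_\pm}{v}$, so that $0\le s\le1+\|b\|$. From $\|f\|\le\|\tilde f\|$, we get $-2\ip{\tilde f}{\Delta}\ge\|\Delta\|^2$. With \eqref{Contact} and \eqref{GBound}, this yields
\begin{equation}\label{Cert}
r^2-\|Q(f-f_\star)\|^2=\lambda\big(-2\ip{\tilde f}\Delta+2\nu_\pm s\big)-\|Q\Delta\|^2\ge2\nu_\pm s-\sum_id_i(\La\Delta)_i^2.
\end{equation}
Now $\|v\|\le1$ implies $\|\La\Delta\|^2\le2s$. Hence $|(\La\Delta)_1|\le s+\|v_\pm\mp e_1\|\sqrt{2s}$, and so $(\La\Delta)_1^2\le(1+o(1))s$. It follows that
$$\sum_id_i(\La\Delta)_i^2=\frac d2\|\La\Delta\|^2+\frac d2(\La\Delta)_1^2\le\Big(\frac32+o(1)\Big)ds.$$
Since $\nu_\pm\to d$, the right-hand side of \eqref{Cert} is eventually nonnegative, as desired.

\medskip\noindent\underline{Step 3: near-optimal estimates are close to $Qf_\star$.}
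The direction $e_*$ can absorb changes of norm at no cost, as in the hard case of the trust-region problem \cite{MorSor}. Let $g\in(\ell_2)^m$, identified with $(0,g,0)\in H$. Since $|\ip{f_-}g|=q|\ip hg|\le C\|g\|$, there is $c_0>0$ such that
$$t_g^2:=t^2-2\ip{f_-}g-\|g\|^2\ge0\qquad\mbox{whenever }\|g\|\le c_0.$$
The points $f_-+g\pm t_ge_*$ then belong to $\cK_y$. By \eqref{Contact} and \eqref{KKT},
$$\|Q(f_-+g\pm t_ge_*-f_\star)\|^2=r^2-t^2+2\ip{f_-}g+\|g\|^2-\ip{Xg}g+t_g^2=r^2-\ip{Xg}g.$$
Let $\tau=(p+2\xi)/(2\mu)\in[1/2,1]$. Give each of these two points the weight $\tau/2$, and give $f_+$ the weight $1-\tau=q/(2\mu)$. By \eqref{Diff}, the barycenter is $f_\star+\tau g$. For any $f\in H$, averaging the three squared errors therefore gives
$$\lwce_y(Qf)^2\ge r^2-\tau\ip{Xg}g-2\tau\ip{G(f-f_\star)}g+\|Q(f-f_\star)\|^2.$$
With $g=0$ and Step 2, this shows that $Qf_\star$ is the Chebyshev center and that $\rad_y=r$.

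Suppose now that $\lwce_y(Qf)\le(1+\delta)r$. Then $-2\ip{G(f-f_\star)}g\le C\delta+\ip{Xg}g$ whenever $\|g\|\le c_0$. The nodes of level $n$ being at least $\delta$, this applies to every $g$ supported on level $n$ with $\ip{Xg}g=c_0^2\delta$. Optimizing over such $g$, we arrive at
\begin{equation}\label{Close}
\sum_{x\text{ of level }n}\frac{[G(f-f_\star)]_x^2}x\le C\delta,
\end{equation}
where the sum runs over all $m$ blocks.

\medskip\noindent\underline{Step 4: counting dimensions.}
There are $M=(m+1)n$ coordinates of level $n$. Define a linear map $J:H\to\bR^M$ by
$$(Jf)_x=\frac{n^2\,(Gf)_x}{\beta_i\sqrt{x(1-x)}}\qquad\mbox{for $x$ of level $n$ in block $i$}.$$
This map does not depend on $\xi$ or $\hat a$, and \eqref{Close} implies $\|Jf-Jf_\star\|\le Cn^2\sqrt\delta$. The $i$th block of $G\La^*c$ is $c_iD_iu_i$, so \eqref{Gh} gives
$$(Jf_\star)_x=x^{1-2\alpha_i}\Big(c_i-qa_i\frac\xi{\xi+x}\Big).$$
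Let $\chi_i$ and $\varphi_{i,\xi}$ be the vectors of $\bR^M$ supported on block $i$ with entries $x^{1-2\alpha_i}$ and $x^{2\alpha_i}\xi/(x+\xi)$, respectively. In view of $\xi^2/(\xi+x)=\xi-x\xi/(x+\xi)$, we have, modulo $\operatorname{span}\{\chi_1,\ldots,\chi_m\}$,
$$Jf_\star\equiv\begin{cases}-qa_1\varphi_{1,\xi}&\mbox{if }\hat a=e_1,\\-qa_1\big(\varphi_{1,\xi}-\varphi_{j,\xi}/n\big)&\mbox{if }\hat a=e_1+(\xi/n)e_j.\end{cases}$$

Let $\cW$ be a $\delta$-sufficient subspace and put $\cS=J(Q^{-1}\cW)+\operatorname{span}\{\chi_1,\ldots,\chi_m\}$. Each of the vectors $Jf_\star$ is within $Cn^2\sqrt\delta$ of $\cS$, and $qa_1\to1/2$. Using the two cases with the same $\xi$, we obtain
$$\operatorname{dist}(\varphi_{i,\xi},\cS)\le Cn^3\sqrt\delta\qquad\mbox{for all $i$ and all }\xi\in(0,\theta/n].$$
For each $i$, let $\xi$ run through the nodes of level $n$ of block $i$. The resulting vectors $\varphi_{i,\xi}$ are the columns of a block-diagonal $M\times M$ matrix. By Lemma~\ref{LemNodes}, its smallest singular value is at least $\theta\omega_n/(8n^2)$. Projecting its columns onto $\cS^\perp$ and taking the Frobenius norm, we get
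$$(M-\dim\cS)\Big(\frac{\theta\omega_n}{8n^2}\Big)^2\le CMn^6\delta.$$
As $M\le2mn$, the first part of \eqref{ChoiceN} shows that $M-\dim\cS\le Cm/L$. This is at most $m$ once $\delta$ is below a threshold depending only on $\gamma$. Therefore
$$\dim\cW\ge\dim\cS-m\ge M-2m\ge(m+1)(n-2),$$
and the second part of \eqref{ChoiceN} gives \eqref{Lower} for the Euclidean ball.

\medskip\noindent\underline{Step 5: the cube.}
For $\cE=[-1,1]^m$, we make all blocks long, so that every $d_i$ equals $d$, and we take $\eps^2=F(3/2)+(m-1)d^2$. Fix $i$ and carry out Step 1 with $\hat a=e_i$, still choosing $p$ so that $\|f_+\|^2=F(3/2)$. Here $a=e_i$, $b=0$, and $v_\pm=\pm e_i$. With $w=\sum_{j\ne i}e_j$, now add $d\La^*w$ to each of $f_+,f_-,f_\star$, and add $(d+1)w$ to $y$. Then \eqref{Contact} holds with the new $\eps$, and $\La f_\pm-y=\pm e_i-w\in\cE$.

In Step 2, we now have
$$G(\tilde f-f_\star)=\lambda(\tilde f-d\La^*w\pm\nu_\pm\La^*e_i).$$
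For $f\in\cK_y$, the number $s=\mp(\La\Delta)_i$ lies in $[0,1]$, while $(\La\Delta)_j\in[0,2]$ for $j\ne i$. Inequality \eqref{Cert} becomes
$$r^2-\|Q(f-f_\star)\|^2\ge2\nu_\pm s-ds^2+d\sum_{j\ne i}\big(2(\La\Delta)_j-(\La\Delta)_j^2\big)\ge0.$$
Step 3 is unchanged. In Step 4, we have $M=2mn$ and $Jf_\star\equiv-q\varphi_{i,\xi}$, where $i$ is arbitrary. The same count gives $\dim\cW\ge2mn-2m$, which implies \eqref{Lower} with $m'=m$.

Finally, the span of the Chebyshev centers is $\delta$-sufficient for every $\delta>0$, so it is infinite-dimensional. Theorem~\ref{ThmLower} is now proved. \qed

\begin{remark}\label{RkFinite}
For a given $\delta$, one may delete all levels beyond $n$ while keeping the same $\eps$. Inequality \eqref{GBound} remains true, the limits in Step 1 persist by dominated convergence, and the rest of the proof is unaffected. Hence, for each small enough $\delta$, the bound \eqref{Lower} also holds for a finite-dimensional problem.
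\end{remark}

\section{Some Open Questions}

\begin{enumerate}
\item {\em What is the leading constant for the Euclidean ball when $m\ge2$?}

The worst-case value of $4\pi^2N(\delta)/L^2$ is asymptotically between $(m+1)/2$ and $m$. In Step 1, the direction $a$ can only turn away from $e_1$ by an angle $O(\xi)$, which is why short blocks count for half. We do not know whether this loss is intrinsic.

\item {\em What happens when the model set is an intersection of hyperellipsoids?}

Theorem~\ref{ThmUpper} allows any bounded uncertainty set, but it uses the fact that all slices of $\cK$ parallel to $\ker(\La)$ are homothetic ellipsoids. This fails for the multispace models of \cite{BCDDPW}. Is $N(\delta)$ still bounded by $m$ times a power of $L$ when the number of hyperellipsoids is fixed?
\end{enumerate}

\end{document}
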